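\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{On Sharp Solutions for Sparse Regularization with a Gauge:\\ a Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
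He, Kan and Song characterized the sharp minimizers of a closed gauge on an affine set by eight equivalent conditions, and compared these with five conditions for isolated calmness. We give a short, self-contained proof of their theorem under the same hypotheses. The conditions for sharpness are arranged in a single cycle, which needs one use of the Lagrange multiplier rule and one convergent subsequence. The conditions for isolated calmness turn out to be the conditions for sharpness of a second gauge, the distance to a cone, so the same cycle covers them. The proof also yields a global error bound, from which the upper Lipschitz property of the solution mapping and robust recovery with a linear rate follow in a few lines.

\medskip
\noindent\textbf{Keywords:} Gauge; Sharp minimum; Dual certificate; Isolated calmness; Error bound

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b_0\in\R^m$. When the system $Ax=b_0$ is underdetermined, a structured point $x_0$ of its solution set $\X:=\{x\in\R^n\colon Ax=b_0\}$ is commonly selected by solving
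$$\min_x J(x)\quad\text{s.t.}\quad Ax=b_0.\leqno(P_J)$$
The usual regularizers $J$, among them the $\ell_1$ norm, the nuclear norm and their restrictions to convex cones, are gauges. If only a vector $b$ with $\|b-b_0\|\le\delta$ is observed, one solves instead
\begin{equation}\label{morozov}
\min_x J(x)\quad\text{s.t.}\quad \|Ax-b\|\le\delta
\end{equation}
or, for a parameter $\mu>0$,
\begin{equation}\label{tikhonov}
\min_x \tfrac12\|Ax-b\|^2+\mu J(x).
\end{equation}
One would like $x_0$ to be the only solution of $(P_J)$, and the solutions of the noisy problems to lie within $O(\delta)$ of it. Both properties are tied to \emph{sharpness}, that is, linear growth of $J$ on $\X$ away from $x_0$.

For the $\ell_1$ norm, Fuchs \cite{Fuchs} gave a dual condition for uniqueness, which is also necessary \cite{GHS,ZYC}. Gilbert \cite{Gilbert} extended it to polyhedral gauges, for which unique solutions are sharp. Fadili, Nghia and Tran \cite[Proposition 3.8, Theorem 4.6]{FNT} characterized sharpness for continuous convex regularizers, both by the critical cone and by restricted injectivity with a nondegenerate source condition. He, Kan and Song \cite[Theorem 3.6]{HKS} then treated closed gauges that need be neither polyhedral nor finite. Their theorem lists eight conditions equivalent to sharpness and relates them to five conditions for isolated calmness. It is the result on which each of their applications rests. (We use the numbering of the arXiv version.) The later papers \cite{NPV,NPVV} study stability beyond sharpness for continuous regularizers.

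The only proof we know of \cite[Theorem 3.6]{HKS} in its full generality is the original one. It obtains the equivalences in groups, using
\begin{itemize}
\item the equivalent forms of Robinson's constraint qualification \cite[Proposition 2.97]{BS};
\item the representation of the subderivative as the support function of the subdifferential;
\item the formula for the polar of an intersection, followed by \cite[Theorem 2.17]{BS};
\item two criteria for sharp minima \cite{BS,BF} and the subdifferential sum rule.
\end{itemize}
The part on calmness relies in addition on a separate theorem \cite[Theorem 3.3]{HKS}, proved by computing a graphical derivative and applying Levy's criterion \cite{Levy}.

In this paper we show that most of these tools can be dropped. There are two reasons. First, the conditions can be ordered so that only the easy direction of each duality statement is needed. The multiplier rule is used once to enter the cycle and compactness is used once to leave it. The hard directions then follow by going around the cycle. Second, the calmness theorem reduces to the sharpness theorem for the distance function to a cone, so graphical derivatives do not appear.

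The ingredients are classical. Perturbing a sharp minimizer by small linear terms goes back to Polyak \cite{Polyak} and underlies the criterion of Burke and Ferris \cite{BF}; see also \cite[Theorem 2.2]{DC}. The compactness argument is the usual one for first-order growth \cite{BS}. Error bounds in terms of a Bregman distance and a residual were used for $\ell_1$ regularization by Grasmair, Haltmeier and Scherzer \cite{GHS}. Our contribution is the cycle and the reduction.

Section 2 fixes notation and proves the multiplier rule. Section 3 proves the theorem of He, Kan and Song, as Theorems \ref{sharp} and \ref{calm}; no result of \cite{HKS} is used. Section 4 applies the error bound, and Section 5 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $[x]$ for the span of $x$, and ${\rm d}(x,C)$ for the distance from $x$ to $C$. For a nonempty convex set $C$, put $\cone C:=\{tx\colon t\ge0,\ x\in C\}$ and $C^o:=\{z\colon \ip zx\le1\text{ for all }x\in C\}$. If $C$ is a cone, the bound $1$ may be replaced by $0$. The normal and tangent cones at $x\in C$ are
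$$N_C(x):=\{z\colon \ip z{u-x}\le0\text{ for all }u\in C\},\qquad T_C(x):=N_C(x)^o.$$
The inclusion $\cone(C-x)\subset T_C(x)$ is immediate from these definitions.

A gauge is a convex, positively homogeneous function $J\colon\R^n\to[0,+\infty]$ with $J(0)=0$. With $B:=\{x\colon J(x)\le1\}$, homogeneity gives $B^o=\{z\colon\ip z\cdot\le J\}$. Testing the subgradient inequality at $0$ and $2x$ then shows that
\begin{equation}\label{subdiff}
\partial J(x)=\{z\in B^o\colon \ip zx=J(x)\}\qquad(x\in\dom J).
\end{equation}
The subderivative and the critical cone at $x\in\dom J$ are
$${\rm d}J(x)(h):=\liminf_{t\downarrow0,\ h'\to h}\frac{J(x+th')-J(x)}t,\qquad
\tilde C_J(x):=\{h\colon {\rm d}J(x)(h)\le0\}.$$
A point $x_0\in\X\cap\dom J$ is a \emph{sharp solution} of $(P_J)$ if, for some $\kappa>0$,
\begin{equation}\label{growth}
J(x)-J(x_0)\ge\kappa\|x-x_0\|\quad\text{for all }x\in\X\text{ near }x_0.
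\end{equation}
A set-valued mapping $S$ with $x_0\in S(0)$ is \emph{calm} at $(0,x_0)$ if there are $\kappa>0$ and a neighborhood $U$ of $x_0$ such that $S(w)\cap U\subset S(0)+\kappa\|w\|\mathbb B$ for all $w$ near $0$.

We quote three textbook facts. The third serves only to identify the sets that occur in Theorem \ref{calm}.
\begin{itemize}
\item[(F1)] A nonempty convex set $C$ has $\ri C\ne\emptyset$, and $(1-\lambda)C+\lambda\ri C\subset\ri C$ for $0<\lambda\le1$ \cite[Theorems 6.1, 6.2]{Rock}.
\item[(F2)] A bounded polyhedron is the convex hull of finitely many points \cite[Theorem 19.1]{Rock}.
\item[(F3)] One has $T_C(x)=\cl\cone(C-x)$. For a lower semicontinuous (lsc) gauge $J$ with Fenchel conjugate $J^*$, and $z\in B^o$, one has $\partial J^*(z)=N_{B^o}(z)=\{x\colon z\in\partial J(x)\}$ \cite[Theorems 14.1, 23.5]{Rock}.
\end{itemize}

The next lemma is the classical multiplier rule, a case of \cite[Theorem 23.8]{Rock}. We prove it by the one-dimensional extension step of the Hahn--Banach theorem, so that no part of the work rests on a citation.

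\begin{lem}\label{mult}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be convex, and let $x_0\in\X\cap\dom f$ minimize $f$ over $\X$. If $\X\cap\ri(\dom f)\neq\emptyset$ or $f$ is polyhedral, then $A^Ty\in\partial f(x_0)$ for some $y\in\R^m$.
\end{lem}

\begin{proof}
Translate so that $x_0=0$, $f(0)=0$ and $\X=\Ker A$. We use induction on $m$, the case $m=0$ being trivial. Let $a^T$ be the last row of $A$ and $V\supset\X$ the kernel of the other rows. It suffices to find $\eta\in\R$ with
\begin{equation}\label{step}
\eta\ip ax\le f(x)\quad\text{for all }x\in E:=V\cap\dom f,
\end{equation}
for then $0$ minimizes $f-\eta\ip a\cdot$ over $V$ and the induction hypothesis applies.

Since $f\ge0$ on $\Ker A$, \eqref{step} asks only that $\eta$ be an upper bound of $Q_-$ and a lower bound of $Q_+$, where
$$Q_\pm:=\{f(x)/\ip ax\colon x\in E,\ \pm\ip ax>0\}.$$
Let $x_\pm\in E$ and $\alpha_\pm:=\ip a{x_\pm}$ satisfy $\alpha_-<0<\alpha_+$. The point $(\alpha_+x_--\alpha_-x_+)/(\alpha_+-\alpha_-)$ lies in $\Ker A$, so $\alpha_+f(x_-)-\alpha_-f(x_+)\ge0$ by convexity. Thus no element of $Q_-$ exceeds an element of $Q_+$.

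If $\bar x\in\Ker A\cap\ri(\dom f)$, any segment from a point of $E$ to $\bar x$ extends beyond $\bar x$ within $E$. Hence $Q_-$ and $Q_+$ are both empty or both nonempty, and $\eta$ exists. If $f$ is polyhedral, apply (F2) to the part of the epigraph of $f|_V$ lying in $[-1,1]^{n+1}$. This epigraph is convex and contains the origin, so all its points are nonnegative combinations of finitely many of its points $(x_i,r_i)$. It is therefore enough to satisfy \eqref{step} at the $x_i$. With $E$ replaced by this finite set, $Q_\pm$ are finite and $\eta$ exists again.
\end{proof}

\section{Sharpness and Isolated Calmness for Regularization with a Gauge}

In this section $J$ is an lsc gauge and $x_0\in\X\cap\dom J$. We work under the qualification condition of \cite{HKS}.

\begin{assu}\label{cq}
Either $\X\cap\ri(\dom J)\ne\emptyset$, or $J$ is polyhedral.
\end{assu}

Call $y_0\in\R^m$ a \emph{certificate} if $A^Ty_0\in\partial J(x_0)$. Given a certificate, put
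$$F:=\partial J(x_0),\qquad z_0:=A^Ty_0,\qquad \Delta(x):=J(x)-J(x_0)-\ip{z_0}{x-x_0}.$$
The Bregman distance $\Delta$ is convex and nonnegative, and it equals $J-J(x_0)$ on $\X$. Conditions (i)--(viii) below are those of \cite[Theorem 3.6]{HKS}, with the same numbers; (ix) is added.

\begin{thm}\label{sharp}
Under Assumption \ref{cq}, a sharp solution $x_0$ of $(P_J)$ has a certificate. If $y_0$ is any certificate, then each of the following conditions is equivalent to $x_0$ being a sharp solution:
\begin{itemize}
\item[\rm(i)] $\Ker A\cap N_F(z_0)=\{0\}$;
\item[\rm(ii)] $\Ima A^T-T_F(z_0)=\R^n$;
\item[\rm(iii)] $\Ima A^T-\cone(F-z_0)=\R^n$;
\item[\rm(iv)] $0\in\inte(\Ima A^T-F)$ (the strict Robinson condition);
\item[\rm(v)] $\Ima A^T-\aff F=\R^n$ and $\Ima A^T\cap\ri F\ne\emptyset$;
\item[\rm(vi)] $\Ker A\cap(\cone F)^o=\{0\}$;
\item[\rm(vii)] $\Ker A\cap\tilde C_J(x_0)=\{0\}$;
\item[\rm(viii)] $\Ima A^T-\big(\cone(B^o-z_0)\cap[x_0]^\perp\big)=\R^n$;
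\item[\rm(ix)] for some $c>0$, $\ \|x-x_0\|\le c\,\big(\Delta(x)+\|Ax-b_0\|\big)$ for all $x\in\R^n$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{subdiff}, $F-z_0=(B^o-z_0)\cap[x_0]^\perp$, so (iii) and (viii) concern the same set. Write $M:=\Ima A^T$. We prove
$$\text{sharp}\Rightarrow\text{(iv)}\Rightarrow\text{(v)}\Rightarrow\text{(iii)}\Rightarrow\text{(ii)}\Rightarrow\text{(i)}\Rightarrow\text{(vi)}\Rightarrow\text{(vii)}\Rightarrow\text{(ix)}\Rightarrow\text{sharp}.$$

Sharp $\Rightarrow$ (iv). If $\|v\|\le\kappa$, then by \eqref{growth} $x_0$ is a local, hence global, minimizer of $J+\ip v\cdot$ over $\X$. Lemma \ref{mult} gives $v\in M-F$. The case $v=0$ shows that a certificate exists.

(iv) $\Rightarrow$ (v). The affine set $M-\aff F$ contains a ball, so it is $\R^n$. Take $\bar s\in\ri F$. For small $t>0$ we have $t\bar s\in M-s$ for some $s\in F$, and then $(s+t\bar s)/(1+t)\in M\cap\ri F$ by (F1).

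(v) $\Rightarrow$ (iii). Take $\bar z\in M\cap\ri F$. Then $\aff F=\bar z+\cone(F-\bar z)$. Since $\bar z,z_0\in M$, we get $\R^n=M-\cone(F-\bar z)=M-\cone(F-z_0)$.

(iii) $\Rightarrow$ (ii). We have $\cone(F-z_0)\subset T_F(z_0)$.

(ii) $\Rightarrow$ (i). If $h\in\Ker A\cap N_F(z_0)$, then $\ip h\cdot\ge0$ on $M-T_F(z_0)=\R^n$, so $h=0$.

(i) $\Rightarrow$ (vi). The two intersections coincide, because $z_0\perp\Ker A$.

(vi) $\Rightarrow$ (vii). The subgradient inequality gives $\ip sh\le{\rm d}J(x_0)(h)$ for $s\in F$. Hence $\tilde C_J(x_0)\subset(\cone F)^o$.

(vii) $\Rightarrow$ (ix). If (ix) fails, there are unit vectors $h_k$ and numbers $t_k>0$ with
$$\Delta(x_0+t_kh_k)/t_k+\|Ah_k\|<1/k.$$
As $\Delta$ is convex and $\Delta(x_0)=0$, this remains true when $t_k$ is decreased. So we may assume $t_k\to0$ and, along a subsequence, $h_k\to h$. Both terms on the left are nonnegative. Hence $Ah=0$ and
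$$\frac{J(x_0+t_kh_k)-J(x_0)}{t_k}<\frac1k+\ip{y_0}{Ah_k}\to0.$$
The unit vector $h$ thus contradicts (vii).

(ix) $\Rightarrow$ sharp. On $\X$, the bound reads $\|x-x_0\|\le c\,(J(x)-J(x_0))$.
\end{proof}

\begin{rem}
The gauge structure was used only for (viii). The cycle itself is valid for any proper convex $J$ satisfying Assumption \ref{cq}, which covers the extension noted in \cite[Remark 3.4]{HKS}.
\end{rem}

It remains to prove the last assertion of \cite[Theorem 3.6]{HKS}, which refers to the five conditions of \cite[Theorem 3.3]{HKS}. We prove their equivalence as well. Given a certificate $y_0$, define a closed convex cone and a solution mapping by
$$K:=\partial J^*(z_0)=N_{B^o}(z_0),\qquad S_{y_0,0}(w):=\{x\in K\colon Ax-b_0=w\}.$$
By (F3), $K$ is the set of minimizers of $J-\ip{z_0}\cdot$, so $K=\{x\colon\Delta(x)=0\}$. In particular $x_0\in K$, and $S_{y_0,0}(0)=K\cap\X$ is the solution set of $(P_J)$.

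\begin{thm}\label{calm}
For a certificate $y_0$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $(P_J)$ has the unique solution $x_0$, and $S_{y_0,0}$ is calm at $(0,x_0)$;
\item[\rm(b)] $(P_J)$ has the unique solution $x_0$, and for some $\kappa>0$ one has ${\rm d}(x,S_{y_0,0}(0))\le\kappa\|Ax-b_0\|$ for all $x\in K$ near $x_0$;
\item[\rm(c)] $\Ker A\cap T_K(x_0)=\{0\}$;
\item[\rm(d)] $\Ker A\cap\cl(K+[x_0])=\{0\}$;
\item[\rm(e)] $\Ima A^T+\big(T_{B^o}(z_0)\cap[x_0]^\perp\big)=\R^n$.
\end{itemize}
Under Assumption \ref{cq}, the conditions of Theorem \ref{sharp} imply {\rm(a)--(e)}, and the converse holds if $\cone(B^o-z_0)$ is closed.
\end{thm}

\begin{proof}
Since $K$ is a convex cone containing $x_0$, and $K^o=T_{B^o}(z_0)$ by definition,
\begin{equation}\label{cones}
\cone(K-x_0)=K+[x_0],\qquad N_K(x_0)=T_{B^o}(z_0)\cap[x_0]^\perp.
\end{equation}
So (c) and (d) concern the same set, by (F3). Also, (b) is (a) written out, because $Ax-b_0$ is small when $x$ is near $x_0$.

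Now consider $d_K:={\rm d}(\cdot,K)$. It is a finite gauge, so it satisfies Assumption \ref{cq}. A vector $s$ belongs to $\partial d_K(x_0)$ exactly when $\ip s{x-x_0}\le\|x-u\|$ for all $x\in\R^n$ and $u\in K$. Taking $x=u$ gives $s\in N_K(x_0)$, taking $u=x_0$ gives $\|s\|\le1$, and these two properties give back the inequality. Thus $\partial d_K(x_0)=N_K(x_0)\cap\mathbb B$, which generates the cone $N_K(x_0)$.

Apply Theorem \ref{sharp} to $d_K$ with the certificate $0$. Condition (vi) becomes (c), condition (iii) becomes (e) after a change of sign, and (ix) becomes
\begin{equation}\label{distbound}
\|x-x_0\|\le c\,\big({\rm d}(x,K)+\|Ax-b_0\|\big)\quad\text{for some $c>0$ and all }x\in\R^n.
\end{equation}
These three are therefore equivalent. Restricting \eqref{distbound} to $K$ gives (b). Conversely, (b) gives $\|h\|\le\kappa\|Ah\|$ on $\cone(K-x_0)$, hence on its closure, and this implies (d).

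Finally, $\cone(B^o-z_0)\subset T_{B^o}(z_0)$, with equality if the first cone is closed. So (viii) implies (e), and in the closed case they are the same condition up to sign.
\end{proof}

\begin{rem}
The solution set $K\cap\X$ equals $\{x_0\}$ exactly when $\Ker A\cap(K+[x_0])=\{0\}$, by \eqref{cones}. Together with Lemma \ref{mult}, this is the radial cone criterion for uniqueness of \cite[Theorem 3.2]{HKS} and \cite{FNP}. When $K+[x_0]$ is closed it coincides with (d).
\end{rem}

\begin{rem}
Conditions (a)--(e) do not imply sharpness in general. On $\R^2$ take $J(x)=\|x\|-x_2$, $Ax=x_2$, $x_0=(0,1)$, $b_0=1$ and $y_0=0$. Then $K=\{0\}\times\R_+$, so (d) holds. But $J(t,1)\le t^2/2$, so $x_0$ is not sharp.

Here the descent cone $\cone\{x-x_0\colon J(x)\le J(x_0)\}$ is $\{0\}\times\R$, on which $\|Ah\|=\|h\|$. Hence the condition of \cite{CRPW}, that $A$ be bounded below on the descent cone, cannot be added to the list in Theorem \ref{sharp}. The equivalence asserted in \cite[Theorem 3.10]{HKS} therefore needs a further hypothesis. This does not affect \cite[Theorem 3.6]{HKS}.
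\end{rem}

\section{Applications}

In this section Assumption \ref{cq} holds, $x_0$ is a sharp solution with certificate $y_0$, and $c$ is the constant in (ix).

\subsection{Upper Lipschitz property of the solution mapping}

Let $S_{y_0}(v,w):=\{x\colon z_0+v\in\partial J(x),\ Ax-b_0=w\}$. This mapping is shown to be upper Lipschitz at $(0,0)$ in \cite[Theorem 3.7]{HKS} by the generalized open mapping theorem. The error bound gives this directly, and with no term in $v$.

\begin{cor}
If $\|v\|\le1/(2c)$, then $S_{y_0}(v,w)\subset x_0+2c\|w\|\mathbb B$ for every $w\in\R^m$.
\end{cor}

\begin{proof}
For $x\in S_{y_0}(v,w)$, the subgradient inequality at $x$ gives $\Delta(x)\le\ip v{x-x_0}\le\|x-x_0\|/(2c)$. Insert this in (ix).
\end{proof}

\subsection{Robust recovery with a linear rate}

The next estimates have the form of \cite[Corollary 3.11]{FNT} and \cite[Theorem 3.8]{HKS}. They do not require $J$ to be Lipschitz near $x_0$.

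\begin{cor}
Let $\|b-b_0\|\le\delta$ and $\rho:=1+\|y_0\|$. Any solutions $x^\delta$ of \eqref{morozov} and $x^\mu$ of \eqref{tikhonov} satisfy
$$\|x^\delta-x_0\|\le2c\rho\delta,\qquad \|x^\mu-x_0\|\le\frac{c\,(\delta+\rho\mu)^2}{2\mu}.$$
Both bounds are linear in $\delta$ when $\mu$ is proportional to $\delta$.
\end{cor}

\begin{proof}
With $r:=\|Ax-b\|$, condition (ix) gives $\|x-x_0\|/c\le J(x)-J(x_0)+\rho(r+\delta)$. For $x=x^\delta$ we have $J(x)\le J(x_0)$ and $r\le\delta$. For $x=x^\mu$, comparison with $x_0$ gives $J(x)-J(x_0)\le(\delta^2-r^2)/(2\mu)$, and $\rho r-r^2/(2\mu)\le\mu\rho^2/2$.
\end{proof}

\section{Conclusion}

The characterization of sharp solutions by He, Kan and Song follows from one cycle of implications. Its only substantial steps are the multiplier rule and the extraction of a convergent subsequence. Applied to the distance to the cone $\partial J^*(A^Ty_0)$, the same cycle gives their characterization of isolated calmness. The error bound that closes the cycle also yields the upper Lipschitz property and robust recovery with a linear rate.

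\end{document}
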